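# The Limits of Time-Smoothing in Non-Convex Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the smoothed local equilibrium of Hazan, Singh and Zhang, in which each action is ε-stationary against the last $w$ rounds of play. For $L$-Lipschitz losses, such an equilibrium can be found efficiently when $\varepsilon>L/w$. We prove that this threshold is exact: with $L=1$, the problem is PPAD-complete for every fixed $w$ and every fixed $\varepsilon<1/w$. We also prove exponential query lower bounds for zero-sum games, and for windows of unlimited length. All of these bounds hold even if each player may respond to any belief that gives probability $1/w$ to what her opponents actually play.

## 1 Introduction

When the players of a game train non-convex models, it is natural to ask that none of them can gain by a small deviation. Even this local form of Nash equilibrium is intractable. Hazan, Singh and Zhang [HSZ17] proposed a relaxation based on *time-smoothing*, in which each player is stationary against the average of the last $w$ rounds, including the present one. They showed that local regret minimization reaches such an equilibrium efficiently, with error of order $L/w$.

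The window size measures how much has been given up. At $w=1$ we recover local Nash equilibrium, and as $w$ grows the present round matters less. Exact solutions exist for every $w$ on compact domains. One might therefore hope for high accuracy with a window of size $\sqrt{1/\varepsilon}$, or $\log(1/\varepsilon)$, or even two.

Known hardness results do not exclude this. Nothing is required of the first $w-1$ rounds, so an algorithm may choose them to cancel or dampen the last one. For instance, in the usual imitation game for a Lipschitz Brouwer function, best responses become a contraction once $w$ exceeds the Lipschitz constant.

This paper shows that no such improvement is possible. Above $\varepsilon=L/w$, the problem can be solved by ignoring the present round altogether. **At any fixed accuracy below $L/w$, it is PPAD-complete.** The hardness survives a much more generous relaxation, in which players hold arbitrary, mutually inconsistent beliefs that give the truth probability $1/w$. Thus responding to a belief with a grain of truth is as hard as finding a Nash equilibrium.

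We also give two unconditional results. In zero-sum games, the setting of GAN training, polynomially many queries cannot improve on the rate $1/w$ by more than a factor $O(\log^{3/2}w)$. In general two-player games of dimension $d$, they cannot achieve error $\mathrm{poly}(d)/w^{1.01}$, however long the window.

We begin with the definitions, the upper bound, and two tools. We then prove the threshold theorem, followed by the query lower bounds. We close with the consequences for local regret and experience replay.

### 1.1 Related work

Local regret has been extended to weighted windows [AZF19] and to stochastic composite losses [HMC21]. Hallak [Hal26] shows that it need not control dynamic regret. The $\Omega(T/w^2)$ lower bound in [HSZ17] uses an unpredictable adversary, so it does not apply to a fixed game in which one algorithm controls all players.

The closest hardness results concern $w=1$. Two-player Nash equilibrium is PPAD-complete [CDT09]. Local min-max optimization was shown to be hard under joint constraints in [DSZ21]. For product domains, PPAD-hardness is due to [BC26] and an exponential query bound to [BCCH26]. Other work relaxes equilibrium through correlation, with tractable notions in [CDL+24] and hardness results in [ADF+26a, ADF+26b]. Those notions constrain a whole distribution of play, whereas we constrain one profile.

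Our reduction draws on the theorem of Kalai and Lehrer [KL93] that beliefs with a grain of truth become accurate under repeated conditioning. Related arguments give hardness for sparse correlated equilibria [FGK23, PR24]. We use a halving version of the idea, as in [Lit88], together with shifted grids [HM85] and the codes of [KS64]. Error-correcting codes appear in Brouwer lower bounds in [Rub16].

Our query bounds use a race to hold the larger number, in the spirit of [HK16], with directions revealed one at a time, as in [CDHS20]. The dyadic choice of a point in an interval is familiar from private learning of thresholds [BNSV15].

## 2 Setting

Each of $k$ players chooses an action $x^i$ from a compact convex set $\mathcal K_i\subset\mathbb R^d$, and incurs the loss $f_i(x^i,x^{-i})$.

**Assumption 2.1.** For every $i$ and $x^{-i}$, the function $f_i(\cdot,x^{-i})$ is bounded by $M$ in absolute value, is $L$-Lipschitz, and has a $\beta$-Lipschitz gradient.

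This is all that local regret minimization needs. We call a game *jointly regular*, with constants $M,L,\beta$, if these bounds hold for each $f_i$ as a function of the whole profile.

In complexity statements, losses and gradients are given by polynomial-time algorithms that evaluate them to any requested precision, and the game is jointly regular with given constants. A *query* returns the losses and their gradients at one feasible profile.

### 2.1 Smoothed equilibria and beliefs

Fix a step size $\eta\in(0,1]$. The projected gradient of $F$ on $\mathcal K$ is
$$\nabla_{\mathcal K,\eta}F(x)=\tfrac1\eta\big(x-\Pi_{\mathcal K}[x-\eta\nabla F(x)]\big).$$

**Definition 2.2** ([HSZ17]). Profiles $x_1,\dots,x_w$ form an *ε-approximate $(\eta,w)$-smoothed local equilibrium* if, for each player $i$,
$$\Big\|\nabla_{\mathcal K_i,\eta}\Big[\frac1w\sum_{t=1}^w f_i(\cdot,x_t^{-i})\Big](x_w^i)\Big\|\le\varepsilon .$$

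Our lower bounds apply to a weaker requirement.

**Definition 2.3.** A profile $x$ is *$(\varepsilon,w)$-justified* if each player $i$ has a distribution $\nu_i$ over her opponents' actions such that
$$\nu_i(\{x^{-i}\})\ge \frac1w\qquad\text{and}\qquad\big\|\nabla_{\mathcal K_i,\eta}\big[\mathbb E_{y\sim\nu_i}f_i(\cdot,y)\big](x^i)\big\|\le\varepsilon .$$

The last profile of a smoothed local equilibrium is justified. An algorithm that seeks a justified profile need not exhibit the beliefs.

### 2.2 Why a long window suffices

The argument of [HSZ17] specializes to the following procedure.

> **Algorithm 1: Responding to a frozen history**
> 1. Input: window size $w$, tolerance $\gamma>0$.
> 2. Set $x_1=\dots=x_{w-1}=x_0$ for an arbitrary profile $x_0$.
> 3. For each $i$, run projected gradient descent on $\frac{w-1}{w}f_i(\cdot,x_0^{-i})$ until the projected gradient has norm at most $\gamma$. Call the result $x^i_w$.

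**Proposition 2.4.** *Under Assumption 2.1, with $\eta\le1/\beta$, Algorithm 1 finds an $(L/w+\gamma)$-approximate smoothed local equilibrium in at most $4M/(\eta\gamma^2)$ steps per player.*

*Proof.* Each step lowers the objective by at least $\eta\gamma^2/2$, and its range is at most $2M$. The last round changes the averaged gradient by at most $L/w$. Since projection is non-expansive, the projected gradient changes by no more. ∎

### 2.3 Monotone losses and actions that store lists

All of our hard games are played on
$$\mathcal B_R=\{x\in\mathbb R^d: x\ge0,\ \|x\|\le R\},$$
where inequalities between vectors are coordinatewise. Each loss will be non-increasing in its owner's coordinates, so gradients from different rounds cannot cancel. The next lemma bounds the effect of the boundary.

**Lemma 2.5.** *Let $x\in\mathcal B_R$, and suppose that $g=-\nabla F(x)$ satisfies $g\ge0$ and $\|g\|\le1$. Then, for every $u\ge0$ with $\|u\|\le1$,*
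$$(1+1/R)\,\|\nabla_{\mathcal B_R,\eta}F(x)\|\ \ge\ \langle g,u\rangle-\|g\|\,\langle x,u\rangle/R .$$

*Proof.* Since $x+\eta g\ge0$, its projection is $(x+\eta g)/(1+\eta\lambda)$ for some $0\le\lambda\le\|g\|/R$. The projected gradient is therefore $-(g-\lambda x)/(1+\eta\lambda)$. Take the inner product with $-u$. ∎

Next, we interpret an action as a weighted list of strings. The total weight will not depend on the length of the strings.

**Lemma 2.6.** *Let $\kappa$, $R$ and $\theta^{-2}$ be positive integers, and put $B=2R^2/\theta^2$. There are efficiently computable unit vectors $c_a\ge0$, indexed by $a\in\{0,1\}^\kappa$, in dimension $d=\mathrm{poly}(\kappa,B)$, with the following properties. Write*
$$x[a]=\langle x,c_a\rangle,\qquad \mu_x(a)=(x[a]-\theta)_+^2,$$
*and call $a$ heavy for $x$ if $x[a]\ge\theta$.*

*(i) The Gram matrix of any $B+1$ or fewer of these vectors has norm at most $2$.*

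*(ii) Each $x\in\mathcal B_R$ has at most $B$ heavy strings, and they can be listed in polynomial time. The measure $\mu_x$ has total mass at most $2R^2$.*

*(iii) For every unit vector $\xi$ and every set $A$ of strings, almost everywhere on $\mathcal B_R$,*
$$\sum_{a\in A}|\partial_\xi\mu_x(a)|\le\sqrt{8\mu_x(A)},\qquad \sum_{a\in A}|\partial^2_\xi\mu_x(a)|\le4 .$$

*Proof.* Let $Q$ be the least power of $4$ exceeding $8\kappa B^3$, and let $d=Q^2$. Read $a$ as the coefficients of a polynomial over $\mathbb F_Q$. Let $c_a$ be $Q^{-1/2}$ times the indicator of its graph. Distinct vectors have inner product in $[0,\kappa/Q]\subseteq[0,1/B]$, so Gershgorin's theorem gives (i).

If $B+1$ strings were heavy, (i) would give $(B+1)\theta^2\le2R^2$, which is false. Applying (i) to the heavy strings now gives $\sum_{a\text{ heavy}}\xi[a]^2\le2\|\xi\|^2$ for all $\xi$. Taking $\xi=x$ bounds the mass. Part (iii) follows from the same inequality and Cauchy–Schwarz, since $\partial_\xi\mu_x(a)=2\sqrt{\mu_x(a)}\,\xi[a]$, and $\partial_\xi^2\mu_x(a)$ is $2\xi[a]^2$ for heavy $a$ and zero otherwise.

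For the listing, we use the theorem of Guruswami and Sudan [GS99]: given $U\subseteq\mathbb F_Q^2$, one can find in time $\mathrm{poly}(Q)$ all polynomials of degree at most $\kappa$ whose graphs contain more than $\sqrt{\kappa|U|}$ points of $U$. Let $U$ be the set of coordinates where $x$ is at least $\theta/(2\sqrt Q)$, so that $|U|\le2BQ$. If the graph of a heavy string meets $U$ in $t$ points, then $\theta\le\theta/2+R\sqrt{t/Q}$. Hence $t\ge Q/(2B)>\sqrt{\kappa|U|}$. ∎

Throughout, $\chi(r)$ equals $0$ for $r\le0$, equals $1$ for $r\ge1$, and equals $6r^5-15r^4+10r^3$ in between. It is non-decreasing, and $\chi''$ is Lipschitz. All functions that we construct have locally Lipschitz gradients, so to prove smoothness it suffices to bound second directional derivatives almost everywhere.

## 3 A sharp threshold for the window size

We now show that the accuracy of Algorithm 1 cannot be improved.

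**Theorem 3.1.** *Fix an integer $w\ge1$ and $0<\varepsilon<1/w$. Finding an ε-approximate $(\eta,w)$-smoothed local equilibrium is PPAD-complete in each of the following classes of games on $\mathcal B_R$, where $R$ depends only on $w$ and ε:*

*(i) Two-player games that satisfy Assumption 2.1 with $M=6$ and $L=\beta=1$, and are jointly regular with constants $\mathrm{poly}(d)$.*

*(ii) Games with $\mathrm{poly}(d)$ players that are jointly regular with $M=6$ and $L=\beta=1$.*

*Hardness holds even for finding an $(\varepsilon,w)$-justified profile, and even when each loss is convex in its owner's action.*

Membership is standard. The map $x\mapsto(\Pi_{\mathcal B_R}[x^i-\eta\nabla_if_i(x)])_i$ is Lipschitz and efficiently computable, so finding an $\eta\varepsilon$-approximate fixed point is in PPAD [Pap94]. Repeating that profile $w$ times gives a solution.

For hardness, each player computes a *plan* from her opponent's list, and her loss forces her to store that plan in her own list. The history may add many false plans. We design the plans so that any two which appear in each other's input lists contain a Nash equilibrium of a given bimatrix game.

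*Proof of (i).* Let $A_1,A_2\in[0,1]^{n\times n}$ describe a bimatrix game in which player $i$ earns $p^\top A_iq$ by playing $p$ against $q$. Finding a $1/n$-approximate Nash equilibrium of such a game is PPAD-hard [CDT09]. Set
$$\gamma=\tfrac1w-\varepsilon,\quad R=\lceil15/\gamma\rceil,\quad W=2R^2,\quad H=\lceil2\log_{3/2}W\rceil,\quad \rho=\tfrac1{8n^2}.$$

**A smooth median.** For integers $0\le j<1/\rho$, let $\chi_j(r)=\chi(r/\rho-j)$. We call the functions $\chi_j$ and $1-\chi_j$ *ramps*. For a finite measure $\nu$ on $\mathbb R$, define
$$\operatorname{med}(\nu)=\rho\sum_j\chi\Big(3\int(2\chi_j-1)\,d\nu\Big)\in[0,1].$$

**Lemma 3.2.** *Suppose that $\nu(\mathbb R)\ge1$, $r\in[0,1]$ and $|\operatorname{med}(\nu)-r|>2\rho$. Then some ramp $\psi$ equals $1$ on $[r-\rho,r+\rho]$ and satisfies $\int\psi\,d\nu\le\frac23\nu(\mathbb R)$.*

*Proof.* Suppose there is no such ramp. If $(j+1)\rho\le r-\rho$, then $\int\chi_j\,d\nu>\frac23\nu(\mathbb R)$, so the $j$th summand is $1$. If $j\rho\ge r+\rho$, the same reasoning for $1-\chi_j$ shows that the summand is $0$. At least $r/\rho-2$ indices are of the first kind, and at most $r/\rho+2$ are not of the second kind. Thus $|\operatorname{med}(\nu)-r|\le2\rho$. ∎

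**Plans.** A *test* is a triple $(i,l,\psi)$ consisting of a player, a coordinate $l\in[n]$, and a ramp. There are $32n^3$ tests. A *node* is a sequence of at most $H$ tests. A *plan* $z\in\mathbb R^m$ assigns a vector $z_\sigma\in\mathbb R^n$ to each node $\sigma$, so $m=(2n)^{O(H)}$.

Define the weight of a plan for player $i$ at a node recursively, by $\mathrm{wt}^i_\varnothing(z)=1$ and
$$\mathrm{wt}^i_{\sigma\cdot(i',l,\psi)}(z)=\begin{cases}\mathrm{wt}^i_\sigma(z)\,\psi(z_{\sigma,l}),& i'=i,\\ \mathrm{wt}^i_\sigma(z),& i'\ne i.\end{cases}$$
Given a measure $\mu$ on plans, let $\mathrm{est}^i_\sigma(\mu)\in[0,1]^n$ have as its $l$th coordinate the smooth median of $z_{\sigma,l}$ under the measure $\mathrm{wt}^i_\sigma(z)\,d\mu(z)$. Player $i$'s *response* to a measure on her opponent's plans is the plan
$$Z^i(\mu)_\sigma=\operatorname{softmax}\big(n^2A_i\,\mathrm{est}^{3-i}_\sigma(\mu)\big).$$

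**Lemma 3.3.** *Let $\mu_1,\mu_2$ have total mass at most $W$, and put $z^i=Z^i(\mu_{3-i})$. Let $D_i$ be the $\ell_\infty$-ball of radius $\rho$ around $z^i$. If $\mu_i(D_i)\ge1$ for $i=1,2$, then $(z^1_\sigma,z^2_\sigma)$ is a $0.9/n$-approximate Nash equilibrium for some node $\sigma$.*

*Proof.* Write $W_i(\sigma)=\int\mathrm{wt}^i_\sigma\,d\mu_i$. We walk down from the empty node, maintaining
$$\mathrm{wt}^i_\sigma=1\text{ on }D_i\quad(i=1,2),\qquad W_1(\sigma)W_2(\sigma)\le W^2(2/3)^{|\sigma|}.$$
In particular, $W_i(\sigma)\ge1$.

Suppose that $\mathrm{est}^i_\sigma(\mu_i)$ and $z^i_\sigma$ differ by more than $2\rho$ in coordinate $l$. Lemma 3.2 supplies a ramp $\psi$ such that $\psi(z_{\sigma,l})=1$ for all $z\in D_i$, and
$$1\le\int\mathrm{wt}^i_\sigma(z)\,\psi(z_{\sigma,l})\,d\mu_i(z)\le\tfrac23W_i(\sigma).$$
Then $W_1(\sigma)W_2(\sigma)\ge3/2$, so $|\sigma|<H$. Appending the test $(i,l,\psi)$ preserves both invariants.

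The walk must therefore stop at a node where both estimates are accurate to $2\rho$. At this node, $z^i_\sigma$ is a $(\ln n)/n^2$-best response to the estimate of $z^{3-i}_\sigma$, because softmax maximizes payoff plus $n^{-2}$ times entropy. Replacing the estimate by $z^{3-i}_\sigma$ changes each payoff by at most $2n\rho$. Hence the gain from deviating is at most $(\ln n)/n^2+4n\rho\le0.9/n$. ∎

**Storing a plan.** We encode plans continuously by rounding them in many ways at once. For integers $0\le s<2m$, consider the disjoint grids
$$\Lambda_s=\rho\,\mathbb Z^m+\frac{s\rho}{2m}\mathbf 1 .$$
Name their points in $[-1,2]^m$ by strings of length $\kappa=O(m\log m)$, and apply Lemma 2.6 with $\theta^{-2}=2m$. Discarding strings that name no point, we regard $\mu_x$ as a measure on plans.

For $z\in[0,1]^m$ and a grid point $a$, set
$$\omega_a(z)=\prod_{r=1}^m\chi\Big(2m-\frac{4m|z_r-a_r|}{\rho}\Big),\qquad e(z)=\frac1{\sqrt m}\sum_a\omega_a(z)\,c_a .$$
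These functions are $C^2$, since each factor is constant near $z_r=a_r$.

**Lemma 3.4.** *We have $1\le\|e(z)\|\le2$. If $x\in\mathcal B_R$ and $\|(3e(z)-x)_+\|\le1$, then $\mu_x$ gives mass at least $1$ to the $\ell_\infty$-ball of radius $\rho$ around $z$.*

*Proof.* Let $A=\{a:\omega_a(z)>0\}$. Each $a\in A$ has $\|a-z\|_\infty<\rho/2$. Thus $A$ contains at most one point of each grid, and $|A|\le2m$.

In each coordinate, the cell boundaries of the $2m$ grids together have spacing $\rho/(2m)$. So each $z_r$ is at distance less than $\rho/(4m)$ from a boundary of at most one grid. At least $m$ grids have no such coordinate, and each of them has a point with $\omega_a(z)=1$. Hence $1\le\frac1m\sum_a\omega_a(z)^2\le2$. Non-negativity of the $c_a$ and Lemma 2.6(i) give
$$\tfrac1m\textstyle\sum_a\omega_a(z)^2\le\|e(z)\|^2\le4 .$$

Under the hypothesis on $x$, we have $\langle x,e(z)\rangle\ge3\|e(z)\|^2-\|e(z)\|\ge2\|e(z)\|$. By Cauchy–Schwarz, $\sum_{a\in A}x[a]^2\ge4$. Since $x[a]\le\sqrt{\mu_x(a)}+\theta$, the triangle inequality yields $\sqrt{\mu_x(A)}\ge2-\theta\sqrt{2m}=1$. ∎

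**The game.** Let $h(v)=\frac12\|v_+\|^2$ when $\|v_+\|\le1$, and $h(v)=\|v_+\|-\frac12$ otherwise. Its gradient is $v_+/\max\{1,\|v_+\|\}$, the projection of $v$ onto $\mathcal B_1$. Thus $h$ is convex, $1$-Lipschitz and $1$-smooth. Define
$$E_i(y)=3\,e\big(Z^i(\mu_y)\big),\qquad f_i(x^i,x^{3-i})=h\big(E_i(x^{3-i})-x^i\big).$$
Each $f_i$ takes values in $[0,6]$. As a function of $x^i$, it is convex, non-increasing, $1$-Lipschitz and $1$-smooth.

We check the dependence on the opponent. The plan $Z^i(\mu_y)$ is obtained by applying $\chi$, linear maps and softmax to $\mathrm{poly}(m)$ integrals $\int\varphi\,d\mu_y$ with $|\varphi|\le1$. By Lemma 2.6, each integral is computable in polynomial time, with its gradient, and is $4R$-Lipschitz and $4$-smooth in $y$. At any point, at most $2m$ terms contribute to $e$ or to its first two derivatives, and each contribution is polynomially bounded. Hence $E_i$ and its derivative are efficiently computable and $P$-Lipschitz for some $P=\mathrm{poly}(d)$. For fixed $w$ and ε, we have $d=\mathrm{poly}(n)$.

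Now let $(x^1,x^2)$ be $(\varepsilon,w)$-justified. We claim that
$$\|(E_i(x^{3-i})-x^i)_+\|\le1\qquad(i=1,2).\tag{1}$$
If this fails for player $i$, then $u=-\nabla_if_i(x)\ge0$ is a unit vector. On its support, $x^i\le E_i(x^{3-i})$, so $\langle x^i,u\rangle\le6$. Let $g$ be the negative gradient of her expected loss under $\nu_i$. Every opponent action contributes a non-negative vector to $g$, so $g\ge u/w$. Lemma 2.5 gives $(1+1/R)\varepsilon\ge1/w-6/R$. Therefore $\varepsilon\ge1/w-7/R>1/w-\gamma/2$, a contradiction.

By (1) and Lemma 3.4, the measures $\mu_{x^1},\mu_{x^2}$ satisfy the hypotheses of Lemma 3.3. We compute the two responses to inverse-polynomial precision and try every node. This yields a $1/n$-approximate Nash equilibrium. ∎

*Proof of (ii).* Replace each player $i$ by a team of $k'$ players with actions $x^{i,1},\dots,x^{i,k'}$, and write $\bar x^i$ for their mean. Give member $j$ the loss
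$$\frac{h\big(E_i(\bar x^{3-i})-x^{i,j}\big)}{1+\gamma/2}.$$
Taking the mean is a linear map of norm $1/\sqrt{k'}$. As a function of the whole profile, the numerator is therefore $(1+P/\sqrt{k'})$-Lipschitz and $\big((1+P/\sqrt{k'})^2+P/k'\big)$-smooth. Both constants are at most $1+\gamma/2$ for some $k'=\mathrm{poly}(P/\gamma)$, which gives joint regularity.

Suppose that $\|(E_i(\bar x^{3-i})-x^{i,j})_+\|>1$ at a justified profile. The argument above gives
$$\varepsilon\ge\frac1{w(1+\gamma/2)}-\frac7R>\frac1w-\gamma,$$
a contradiction. Since $v\mapsto\|v_+\|$ is convex, averaging over each team shows that $(\bar x^1,\bar x^2)$ satisfies (1). We conclude as before. ∎

## 4 Query lower bounds for zero-sum games and long windows

The games of Theorem 3.1 are not zero-sum, and their dimension grows with $w$. In this section we treat zero-sum games, and windows much longer than the dimension. Neither bound needs a complexity assumption.

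**Theorem 4.1.** *There is an absolute constant $c>0$ such that the following holds for every $n\ge1$. In each case below, there is a distribution over two-player games, jointly regular with $M=L=\beta=1$, on which any randomized algorithm making at most $2^n-2$ queries succeeds with probability at most $1/4$.*

*(i) For any given $w$, the games are zero-sum, have dimension $\mathrm{poly}(n,w)$, and the task is to find a $\big(c/(n^{3/2}w),\,w\big)$-justified profile.*

*(ii) The games have dimension $\mathrm{poly}(n)$, and the task is to find a profile that is $\big(c/(n^{9/2}w),\,w\big)$-justified for at least one $w\ge1$.*

Both parts use one construction. Let $N=2^n-1$, apply Lemma 2.6 with $\theta=1$ and $R\ge n$, and fix distinct strings $a_1,\dots,a_N$, called *keys*. Put
$$\Phi_t(x)=\sum_{s\ge t}\mu_x(a_s).$$
The *rank* of $x$ is a random element of $\{0,\dots,N\}$ that is at least $t$ with probability $\chi(\Phi_t(x))$, for $1\le t\le N$. Let $\pi(x)$ be its law. It is supported on $0$ and the indices of heavy keys. Also,
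$$\pi_s(x)>0\ \text{ and }\ s<v\le N\quad\Longrightarrow\quad x[a_v]<2,\tag{2}$$
because in that case $\Phi_v(x)<1$.

Let $\operatorname{val}(v)$ be the exponent of the largest power of two dividing $v$. A nonempty interval of positive integers has a unique element of largest valuation, which we call its *pivot*. For ranks $s,t$, let $v(s,t)$ be the pivot of $\{s+1,\dots,\min(t+1,N)\}$, and define
$$\ell_{s,t}(y)=\operatorname{val}(v(s,t))+\exp\big(-y[a_{v(s,t)}]\big),$$
with $\ell_{s,t}=0$ when the interval is empty. The *lead of $x$ over $y$* is
$$\Gamma(x,y)=\sum_{s,t}\pi_s(y)\,\pi_t(x)\,\ell_{s,t}(y).$$
In probabilities below, $s\sim\pi(y)$ and $t\sim\pi(x)$ are independent.

**Lemma 4.2.** *For an absolute constant $C_0\ge1$, the following hold on $\mathcal B_R\times\mathcal B_R$.*

*(a) $\Gamma$ takes values in $[0,n]$, and is $C_0n$-Lipschitz and $C_0n$-smooth.*

*(b) $\nabla_x\Gamma\ge0$ and $\nabla_y\Gamma\le0$.*

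*(c) For every $y$ and $b\in\{0,\dots,N-1\}$, there is a vector $u\ge0$ with $\|u\|\le1$ and $\langle y,u\rangle\le\sqrt{2n}$ such that, for all $x$,*
$$\langle-\nabla_y\Gamma(x,y),u\rangle\ge\frac{\Pr[s\le b\le t]}{11\sqrt n}.$$

*Proof.* (a) Each $\ell_{s,t}$ lies in $[0,n]$, and is $1$-Lipschitz and $1$-smooth. By the product rule, it suffices to show that $\sum_t|\partial_\xi\pi_t|$ and $\sum_t|\partial^2_\xi\pi_t|$ are $O(1)$ for unit $\xi$.

These sums are the total variations in $t$ of the sequences
$$\chi'(\Phi_t)\,\partial_\xi\Phi_t\qquad\text{and}\qquad\chi''(\Phi_t)(\partial_\xi\Phi_t)^2+\chi'(\Phi_t)\,\partial_\xi^2\Phi_t,$$
padded with a zero at each end. Both sequences vanish while $\Phi_t\ge1$. On the remaining indices, $\Phi_t$, $\partial_\xi\Phi_t$ and $\partial^2_\xi\Phi_t$ end at zero when $t=N+1$, and have total variation at most $1$, $\sqrt8$ and $4$, by Lemma 2.6(iii). Since $\chi'$ and $\chi''$ are bounded and Lipschitz, the displayed sequences have size and total variation $O(1)$.

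(b) Enlarging an interval either preserves its pivot or strictly increases the pivot's valuation. The exponential term lies in $(0,1]$. So for fixed $y$, the quantity $\ell_{s,t}(y)$ is non-decreasing in $t$ and non-increasing in $s$. Increasing a coordinate of an action can only increase each $\Phi_t$, so it stochastically increases the rank. Hence $\nabla_x\Gamma\ge0$, and
$$-\nabla_y\Gamma(x,y)\ \ge\ \sum_{s,t}\pi_s(y)\pi_t(x)\exp\big(-y[a_{v(s,t)}]\big)\,c_{a_{v(s,t)}}\ \ge\ 0,\tag{3}$$
where the sum is over nonempty intervals.

(c) Let $V$ be the set of $v\in[N]$ with $|v-(b+1)|<2^{\operatorname{val}(v)}$ and $y[a_v]<2$. It has at most one element of each valuation, so $|V|\le n$. Put
$$u=\frac1{\sqrt{2n}}\sum_{v\in V}c_{a_v}.$$
Then $\langle y,u\rangle\le\sqrt{2n}$, and Lemma 2.6(i) gives $\|u\|\le1$.

Suppose that $s\le b\le t$ and $\pi_s(y)>0$. The corresponding interval contains $b+1$. If $v$ is its pivot, it contains neither of $v\pm2^{\operatorname{val}(v)}$. Together with (2), this shows that $v\in V$. The claim follows from (3), since $e^2\sqrt2<11$. ∎

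Next we show that the last key is hard to find. Take $a_t=(t,r_t)$, where the $r_t$ are independent uniform strings of length $\kappa'=\lceil\log_2(8BN)\rceil$.

**Lemma 4.3.** *Suppose that an algorithm makes at most $N-1$ queries, each revealing $\Gamma$ and $\nabla\Gamma$ at a pair $(x,y)$ and at $(y,x)$. With probability at least $3/4$, the key $a_N$ is heavy for neither of its output actions.*

*Proof.* Pad the algorithm so that its output is query number $N$. Consider a simulated run in which query $j$ is answered after replacing $\mu_x(a_t)$ and $\mu_y(a_t)$ by zero for all $t\ge j$. Ranks are then at most $j-1$, so the answer depends only on $a_1,\dots,a_j$.

Query $j$ of the simulated run is thus independent of $r_j,\dots,r_N$. Its two actions have at most $2B$ heavy strings in all, and each is a key of index at least $j$ with probability at most $2^{-\kappa'}$. By a union bound, with probability at least $3/4$ no query has such a heavy key. On this event, each simulated function agrees with the true one in a neighborhood of the query. The real and simulated runs then coincide. ∎

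It remains to show that $a_N$ is heavy for some player at every justified profile.

*Proof of Theorem 4.1(i).* Set $R=\lceil250\,C_0wn^2\rceil$, and let
$$f_2(x,y)=-f_1(x,y)=\frac{\Gamma(x,y)-\Gamma(y,x)}{2C_0n},$$
where player 1 chooses $x$ and player 2 chooses $y$. By Lemma 4.2, the game is jointly regular with constants $1$, and each loss is non-increasing in its owner's action.

Let $(x,y)$ be $(\varepsilon,w)$-justified, with $a_N$ heavy for neither player. Both ranks are then at most $N-1$. By symmetry, we may assume that a median $b$ of $\pi(y)$ is at most a median of $\pi(x)$. Then $\Pr[s\le b\le t]\ge1/4$.

Take $u$ from Lemma 4.2(c), and let $g$ be the negative gradient of player 2's expected loss. By Lemma 4.2(b), $g\ge-\nabla_y\Gamma(x,y)/(2C_0nw)$. Lemma 2.5 now gives
$$2\varepsilon\ \ge\ \frac1{88\,C_0wn^{3/2}}-\frac{\sqrt{2n}}R\ \ge\ \frac1{176\,C_0wn^{3/2}}.$$
For small enough $c$, the claim follows from Lemma 4.3. ∎

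*Proof of Theorem 4.1(ii).* Let
$$f_2(x,y)=\frac{\big(\Gamma(x,y)-\frac1{30}\big)_+^2}{4C_0^2n^2},\qquad f_1(x,y)=f_2(y,x).$$
This game is jointly regular with constants $1$. Put $q=1/(60n)$ and $R=\lceil32\,C_0n^2/q^2\rceil$. Neither the game nor its dimension depends on $w$.

Let $(x,y)$ be $(\varepsilon,w)$-justified, with $a_N$ heavy for neither player. By symmetry, assume that $\Pr[s\le t]\ge1/2$. By (2), $\Gamma(x,y)\ge e^{-2}/2>1/15$.

Write $\alpha(x')=(\Gamma(x',y)-\frac1{30})_+/(2C_0^2n^2)$ and $A=\mathbb E_{x'\sim\nu_2}\,\alpha(x')$. The negative gradient of player 2's expected loss is $g=-\mathbb E_{x'\sim\nu_2}[\alpha(x')\nabla_y\Gamma(x',y)]\ge0$, and
$$A\ge\frac{\alpha(x)}w\ge\frac1{60\,C_0^2n^2w},\qquad\|g\|\le C_0nA .$$

We find one direction that helps against every $x'$ contributing to $g$. Let $b$ be the least integer with $\Pr[s\le b]\ge q$, and take $u$ from Lemma 4.2(c). Suppose that $\alpha(x')>0$, and let $t'$ be the rank of $x'$. Since $\Gamma(x',y)\le n\Pr[s\le t']$,
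$$2q<\Pr[s\le t']\le\Pr[s<b]+\Pr[t'\ge b]\le q+\Pr[t'\ge b].$$
Hence $\Pr[s\le b\le t']\ge q^2$. It follows that $\langle g,u\rangle\ge Aq^2/(11\sqrt n)$. By Lemma 2.5,
$$2\varepsilon\ \ge\ A\Big(\frac{q^2}{11\sqrt n}-\frac{C_0n\sqrt{2n}}R\Big)\ \ge\ \frac{Aq^2}{22\sqrt n}\ =\ \Omega\Big(\frac1{n^{9/2}w}\Big).$$
Lemma 4.3 completes the proof. ∎

Taking $n$ to be a large constant multiple of $\log w$ gives the two rates stated in the introduction. By (i), an algorithm making $\mathrm{poly}(d,w)$ queries has worst-case error $\Omega(1/(w\log^{3/2}w))$ in zero-sum games. By (ii), it has error at least $1/(w\operatorname{polylog}w)$ already in dimension $\operatorname{polylog}w$.

## 5 Implications for learning in games

### 5.1 Local regret in self-play

A player's local regret $\mathfrak R^i_w(T)$ is the sum, over $T$ rounds, of the squared norm in Definition 2.2 for the window ending at that round. Players who repeat an exact local Nash equilibrium have zero local regret. Standard regret in convex games can be made much smaller in self-play than against an adversary [FAL+22]. For efficient players, local regret admits no such improvement.

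**Corollary 5.1.** *Fix $w\ge1$ and $0<\delta<1$. Unless $\mathrm{PPAD}=\mathrm{FP}$, no polynomial-time algorithm can, in every game of Theorem 3.1(i), produce $T\ge w$ rounds of play with*
$$\mathfrak R^1_w(T)+\mathfrak R^2_w(T)\le(1-\delta)\,\frac{T-w+1}{w^2}.$$

*Proof.* One of the $T-w+1$ full windows would be a $(\sqrt{1-\delta}/w)$-approximate smoothed local equilibrium. Apply the decoding in the proof of Theorem 3.1 to every round. ∎

### 5.2 Experience replay in adversarial training

In GAN training, the window represents a replay buffer. Definition 2.3 covers every rule for selecting and weighting the buffer, provided that the current opponent has weight at least $1/w$. By Theorem 4.1(i), a method that guarantees ε-stationarity with polynomially many queries can give the current opponent weight at most $O(\varepsilon\log^{3/2}(1/\varepsilon))$.

Under a standard hardness assumption, access to the code of the objective does not remove the obstacle. An instance of *Sink-of-Verifiable-Line* (SVL) consists of circuits $S,V$, a string $u_0$, and an integer $N<2^n$. It is promised that, for $t\le N$, $V(u,t)$ accepts exactly when $u=u_t:=S^t(u_0)$. The task is to find $u_N$. This is hard assuming subexponentially secure indistinguishability obfuscation and injective one-way functions [BPR15].

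**Corollary 5.2.** *For every $w$, SVL reduces to finding a $(c/(n^{3/2}w),w)$-justified profile of an explicitly given zero-sum game that is jointly regular with constants $1$. The reduction takes time polynomial in $w$ and the size of the instance.*

*Proof.* The construction of Theorem 4.1(i) works for any $N<2^n$ and any distinct keys. Call the numbers $2^j\lfloor t/2^j\rfloor$, for $0\le j<n$, the *truncations* of $t$. Let $a_t$ consist of $t$ and the strings $u_{t'}$ for its truncations $t'$.

Keys can be recognized using $V$. Each truncation of $t+1$ is either $t+1$ or a truncation of $t$, so $a_{t+1}$ can be computed from $a_t$ using $S$, starting from the known $a_0$. The pivot of an interval is a truncation of its right endpoint. Thus $a_{v(s,t)}$ can be computed from $s$ and $a_t$.

By Lemma 2.6(ii), we can therefore evaluate $\Gamma$ and its gradient in polynomial time. At a justified profile, $a_N$ is heavy for some player. Listing the heavy strings recovers $u_N$. ∎

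## 6 Concluding remarks

We have located the boundary of tractability for smoothed local equilibria. It lies at $\varepsilon=L/w$, the accuracy at which the present round can no longer be ignored. More general beliefs do not move it, and restricting to zero-sum games moves it by at most a polylogarithmic factor in the query model.

Three questions remain open. We have not classified the endpoint $\varepsilon=L/w$. Our PPAD reduction has size $n^{O(\log(2/\gamma))}$, where $\gamma=1/w-\varepsilon$, so it is polynomial for fixed parameters and only quasi-polynomial for polynomially growing windows. Finally, for zero-sum games with $w\ge2$, we know neither the exact threshold nor whether the problem is PPAD-hard.
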